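\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amssymb, amsfonts, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\kk}{{\mathbf{k}}}
\newcommand{\yy}{{\mathbf{y}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SNR}{\text{\normalfont SNR}}

\begin{document}

\title{A Short Proof of the Error Exponent Formula for Boolean Multireference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Boolean multireference alignment, a binary signal is observed many times, each time after a random cyclic shift and random bit flips. Abbe, Pereira and Singer showed that at low SNR the optimal error exponent is governed by the first autocorrelations that tell two signals apart. We give a short, self-contained proof of their theorem, with the same constant and remainder, for every shift distribution and every set of known deletions. The expansion comes from multiplying out one product and using one symmetry. The proof also gives the sample complexity when the number of measurements and the SNR vary together.
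\end{abstract}

\section{Introduction}

In the Boolean multireference alignment (BMA) problem, a signal $x\in\Z_2^L$ has to be identified from the measurements
\begin{equation}\label{model}
Y_i=R^{S_i}x\oplus Z_i,\quad i\in\{1,\dots,N\}.
\end{equation}
Here $(R^sx)(k)=x(s+k)$ is a cyclic shift, the shifts $S_i\in\Z_L$ are random and hidden, and the noise $Z_i$ flips each bit independently with probability $p$.

Abbe, Pereira and Singer \cite{APS} introduced this model as a discrete counterpart of alignment in Gaussian noise. Their main result \cite[Theorem III.2]{APS} expands the error exponent of the maximum a posteriori (MAP) decoder as $p\to\frac12$. Their proof starts from an expansion in terms of derivatives of the likelihood, quoted from a companion preprint \cite{NoisySanov} that builds on Sanov's theorem. It then turns derivatives into autocorrelations by an induction involving Jacobi polynomials, a moment identity summed over even set partitions, and a conversion between $\pm1$ and $0/1$ signals. We know of no other proof, and we know \cite{NoisySanov} only through its description in \cite{APS}.

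The closest later work concerns Gaussian noise, where divergences are compared with moment tensors \cite{BRW,Aperiodic,GroupChannel}. In particular, \cite[Lemma III.3]{GroupChannel} finds the leading term of the $\chi^2$ divergence by differentiating a Gaussian kernel. The Boolean theorem also involves the optimization that defines Chernoff information, and its remainder is smaller by a factor of the square root of the signal-to-noise ratio (SNR).

Our contribution is a direct proof in which no derivative of the likelihood is computed. Given the shift, the likelihood is a product of affine functions of the bits of $x$. Multiplying it out and averaging over the shift displays the $0/1$ autocorrelations as coefficients. This one identity, together with orthogonality, replaces the induction, the Jacobi polynomials, the partitions and the conversion. The binomial series and the symmetry $p\leftrightarrow1-p$ then replace the expansion quoted from \cite{NoisySanov}.

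The tools are standard. Walsh characters are the usual basis for bit-flip noise \cite{ODonnell}, for instance in population recovery \cite{DST}, and smooth divergences are known to be locally proportional to $\chi^2$ \cite{SVf}. That the MAP exponent is the least pairwise Chernoff information is classical \cite{Chernoff,LJ}. We include a proof of this too, by the tilting method of \cite{SGB} and a reduction to pairs as in \cite{SV}, so that the argument relies on no cited result.

\section{BMA Problem}

We work with the most general model of \cite{APS}. Fix a distribution $\xi$ on $\Z_L$ and a set $V\subset\Z_L$ of $K$ positions that are not deleted. The measurements are $N$ independent copies of
\begin{equation}\label{general}
Y(k)=x(S+k)\oplus Z(k),\quad k\in V,
\end{equation}
where $S\sim\xi$ and the Bernoulli$(p)$ variables $Z(k)$ are all independent. Taking $V=\Z_L$ gives (\ref{model}). Put
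$$\eps:=p-\tfrac12,\qquad \SNR:=\eps^2 .$$

We record a measurement $y$ by its signs $v_k=(-1)^{y(k)}$, but keep the entries of $x$ as the real numbers $0$ and $1$. A bit $a$ produces the sign $v_k$ with probability $\frac12(1-2\eps v_k+4\eps v_ka)$. Hence one measurement has the distribution
\begin{equation}\label{law}
\mu_x(v)=2^{-K}\sum_{s\in\Z_L}\xi(s)\prod_{k\in V}\big(1-2\eps v_k+4\eps v_k\,x(s+k)\big)
\end{equation}
on $\{-1,1\}^V$.

Logarithms are natural. The notation $O(\cdot)$ refers to $\eps\to0$, with constants that do not depend on $N$.

\section{Results}

The theorem relates the following two notions.

\begin{definition}
For $\kk=(k_1,\dots,k_d)\in V^d$, the corresponding autocorrelation of order $d$ is
$$A_{\xi,\kk}(x):=\sum_{s\in\Z_L}\xi(s)\,x(s+k_1)\cdots x(s+k_d).$$
Let $t_{\xi,V}(x_1,x_2)$ be the least $d\ge1$ such that $A_{\xi,\kk}(x_1)\ne A_{\xi,\kk}(x_2)$ for some $\kk\in V^d$, or $\infty$ if there is none.
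\end{definition}

\begin{definition}
The Chernoff information of two distributions $\mu_1,\mu_2$ on a finite set is
$$C(\mu_1,\mu_2):=-\log\min_{0\le\lambda\le1}F(\lambda),$$
where, with $\Omega$ the intersection of their supports,
\begin{equation}\label{F}
F(\lambda):=\sum_{v\in\Omega}\mu_1(v)^\lambda\mu_2(v)^{1-\lambda}.
\end{equation}
\end{definition}

Let the signal be drawn from a prior $P_X$ with support $\X\subset\Z_2^L$, where $|\X|\ge2$, and let $P_e$ be the probability that the MAP decoder errs.

\begin{theorem}[Abbe, Pereira and Singer]\label{main}
For all $V$, $\xi$, $P_X$ and $p$,
\begin{equation}\label{exponent}
\lim_{N\to\infty}-\frac1N\log P_e=C_*:=\min_{\substack{x_1,x_2\in\X\\x_1\ne x_2}}C(\mu_{x_1},\mu_{x_2}).
\end{equation}
If $t=t_{\xi,V}(x_1,x_2)$ is finite, then
\begin{multline}\label{expansion}
C(\mu_{x_1},\mu_{x_2})=\\
\frac{2^{4t-3}}{t!}\SNR^t\sum_{\kk\in V^t}\Big(A_{\xi,\kk}(x_1)-A_{\xi,\kk}(x_2)\Big)^2\\
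+O(\SNR^{t+1}).
\end{multline}
If $t=\infty$, then $C(\mu_{x_1},\mu_{x_2})=0$ for every $p$.
\end{theorem}

The minus sign in (\ref{exponent}), which is needed because $P_e\le1$, is missing from the statement in \cite{APS}. The order of the remainder cannot be improved in general. For $L=K=1$ and the signals $0$ and $1$, the Chernoff information is $-\frac12\log(1-4\,\SNR)=2\,\SNR+4\,\SNR^2+\cdots$.

Theorem \ref{main} lets $N\to\infty$ first and $\SNR\to0$ afterwards. Our bounds hold for every $N$, so the two can also vary together.

\begin{corollary}\label{joint}
Suppose that the largest value $t$ of $t_{\xi,V}(x_1,x_2)$ over distinct $x_1,x_2\in\X$ is finite. Let $\kappa>0$ be the least coefficient of $\SNR^t$ in (\ref{expansion}) among the pairs attaining $t$, and put $n=N\,\SNR^t$. Then
\begin{equation}\label{jointeq}
-\log P_e=\kappa n+O\big(1+\sqrt n+n\,\SNR\big).
\end{equation}
In particular, as $\SNR\to0$, we have $P_e\to0$ if and only if $N\,\SNR^t\to\infty$.
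\end{corollary}

A threshold of this form for Gaussian noise appears in \cite{GroupChannel}.

We add a remark, not used below, on the case where $\xi$ is uniform, $V=\Z_L$, and $\X$ contains one signal from each shift class. The lengths left open in \cite[Corollary III.3]{APS} are decided by a result of Keleti and Kolountzakis \cite[Corollary 1.1]{KK}, found independently for odd $L$ by Pebody \cite{Pebody}. It says that third order autocorrelations determine every Boolean signal up to shift exactly when $L$ is a power of an odd prime, a product of at most three odd primes (not necessarily distinct), or one of $2,4,6,8,10$. By Theorem \ref{main}, $C_*=O(\SNR^4)$ holds precisely for the other lengths.

\section{Proof Techniques}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
We use two statements, both proved below. The first is a finite sample form of the classical Chernoff bound.

\begin{theorem}\label{finite}
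Let $x_1\ne x_2$ be in $\X$ and $\pi_0=\min_{x\in\X}P_X(x)$. If $b\ge0$ bounds $|\log(\mu_{x_1}/\mu_{x_2})|$ on the intersection of the supports, then
$$\pi_0\,e^{-NC(\mu_{x_1},\mu_{x_2})-b\sqrt N}\le P_e\le|\X|^2e^{-NC_*}.$$
\end{theorem}

Applied to a pair attaining $C_*$, this gives (\ref{exponent}).

Now fix $x_1,x_2$, and write $\mu_i=\mu_{x_i}$ and $t=t_{\xi,V}(x_1,x_2)$. Since $a^2=a$ for a bit $a$, the difference $A_{\xi,\kk}(x_1)-A_{\xi,\kk}(x_2)$ depends only on the set $T\subset V$ of entries of $\kk$. Call it $\Delta_T$, and put $\Delta_\emptyset=0$. Then $\Delta_T=0$ for $|T|<t$. So for finite $t$, only tuples with distinct entries contribute to the sum in (\ref{expansion}), and that sum equals $t!\,D$, where
$$D:=\sum_{|T|=t}\Delta_T^2 .$$

\begin{claim}\label{claim}
If $t=\infty$, then $\mu_1=\mu_2$. Otherwise, uniformly in $\lambda\in[0,1]$,
\begin{equation}\label{Fexp}
F(\lambda)=1-\frac{\lambda(1-\lambda)}2\,D\,(4\eps)^{2t}+O(\eps^{2t+2}).
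\end{equation}
\end{claim}

In the first case $C(\mu_1,\mu_2)=0$. In the second, as $\lambda(1-\lambda)$ has maximum $\frac14$,
$$\min_{0\le\lambda\le1}F(\lambda)=1-2^{4t-3}D\,\SNR^t+O(\SNR^{t+1}).$$
Taking $-\log$ gives (\ref{expansion}), because $2t\ge t+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{claim}]
Write $v_T=\prod_{k\in T}v_k$. Multiply out the product in (\ref{law}), letting $T$ be the set of factors from which the term $4\eps v_kx(s+k)$ is taken. Subtracting the results for $x_1$ and $x_2$ gives
$$\mu_1(v)-\mu_2(v)=2^{-K}\sum_{T\subset V}(4\eps)^{|T|}\Delta_T\,v_T\!\!\prod_{k\in V\setminus T}\!\!(1-2\eps v_k).$$
This vanishes if $t=\infty$. Otherwise the sum starts at $|T|=t$, and since $\mu_2(v)=2^{-K}+O(|\eps|)$,
\begin{equation}\label{h}
h:=\frac{\mu_1-\mu_2}{\mu_2}=(4\eps)^t\sum_{|T|=t}\Delta_T\,v_T+O(|\eps|^{t+1}).
\end{equation}
The monomials $v_T$ are orthonormal for the uniform distribution on $\{-1,1\}^V$. Hence
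$$\sum_v\mu_2h^2=D\,(4\eps)^{2t}+O(|\eps|^{2t+1}),$$
while $\sum_v\mu_2h=\sum_v(\mu_1-\mu_2)=0$. Now $F(\lambda)=\sum_v\mu_2(1+h)^\lambda$, and
$$(1+h)^\lambda=1+\lambda h-\frac{\lambda(1-\lambda)}2h^2+O(|h|^3).$$
As $3t\ge2t+1$, this proves (\ref{Fexp}) for each $\lambda$ with the weaker remainder $O(|\eps|^{2t+1})$.

Symmetry supplies the last power of $\eps$. For $|\eps|<\frac12$ the probabilities (\ref{law}) are positive polynomials in $\eps$, so $F$ is a smooth function of $(\lambda,\eps)$. They are unchanged by $(\eps,v)\mapsto(-\eps,-v)$, so $F$, being a sum over all $v$, is even in $\eps$. Its Taylor coefficient of $\eps^{2t+1}$ is therefore zero, and the lower coefficients have just been found. Taylor's theorem now gives (\ref{Fexp}). The remainder is uniform in $\lambda$ because $\partial_\eps^{2t+2}F$ is bounded on the compact set $[0,1]\times[-\frac14,\frac14]$.
\end{IEEEproof}

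\begin{IEEEproof}[Proof of Theorem \ref{finite}]
Let $\mu_x^N$ be the distribution of the $N$ measurements $\yy$, and put
$$\omega(x_1,x_2):=\sum_{\yy}\min\{\mu_{x_1}^N(\yy),\mu_{x_2}^N(\yy)\}.$$
Given $\yy$, MAP selects a largest one of the weights $P_X(x)\mu_x^N(\yy)$, and $\yy$ contributes the sum of the other weights to $P_e$. This sum is at least the minimum of any two weights, since one of the two is not selected. It is at most the sum of all pairwise minima, as one sees by pairing each other weight with the selected one. Therefore
$$\pi_0\,\omega(x_1,x_2)\le P_e\le\sum_{x\ne x'}\omega(x,x').$$
It remains to show that for any pair, with $\mu_i=\mu_{x_i}$ and $C=C(\mu_1,\mu_2)$,
\begin{equation}\label{pair}
e^{-NC-b\sqrt N}\le\omega(x_1,x_2)\le e^{-NC}.
\end{equation}

If $\Omega$ is empty, all three terms are zero. Otherwise let $\lambda$ minimize $F$ on $[0,1]$, so that $q=e^{C}\mu_1^\lambda\mu_2^{1-\lambda}$ is a distribution on $\Omega$. With $\ell=\log(\mu_1/\mu_2)$, on $\Omega$ we have
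$$\mu_1=e^{-C}q\,e^{(1-\lambda)\ell},\qquad\mu_2=e^{-C}q\,e^{-\lambda\ell}.$$
Let $W$ be the sum of $\ell$ over $N$ independent samples from $q$, and let $\phi(w)=\max\{(\lambda-1)w,\lambda w\}$. Then
$$\omega(x_1,x_2)=e^{-NC}\,\E\,e^{-\phi(W)}.$$
Since $\phi\ge0$, the upper bound in (\ref{pair}) follows.

By minimality, $\E W=NF'(\lambda)/F(\lambda)$ is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In each case $\phi(\E W)=0$. As $\phi$ is $1$-Lipschitz,
$$\E\,\phi(W)\le\E|W-\E W|\le\sqrt{\operatorname{Var}W}\le b\sqrt N .$$
Jensen's inequality $\E\,e^{-\phi(W)}\ge e^{-\E\phi(W)}$ gives the lower bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{joint}]
There are finitely many pairs, each with a positive leading coefficient in (\ref{expansion}). So for small positive SNR the minimum $C_*$ is attained by a pair of the largest order $t$, and $NC_*=\kappa n+O(n\,\SNR)$. For that pair $\log(\mu_1/\mu_2)=\log(1+h)=O(|\eps|^t)$ by (\ref{h}), so we may take $b\sqrt N=O(\sqrt n)$. Theorem \ref{finite} now gives (\ref{jointeq}). As $\SNR\to0$, the right side of (\ref{jointeq}) tends to infinity if $n$ does, and stays bounded along any subsequence on which $n$ is bounded.
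\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{APS}
E.~Abbe, J.~M. Pereira, and A.~Singer, ``Sample complexity of the Boolean multireference alignment problem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, pp. 1316--1320. arXiv:1701.07540.

\bibitem{NoisySanov}
E.~Abbe, J.~M. Pereira, and A.~Singer, ``Very noisy Sanov's theorem and applications to alignment problems,'' preprint, 2017, as cited in \cite{APS}.

\bibitem{BRW}
A.~S. Bandeira, P.~Rigollet, and J.~Weed, ``Optimal rates of estimation for multi-reference alignment,'' arXiv:1702.08546, 2017.

\bibitem{Aperiodic}
E.~Abbe, T.~Bendory, W.~Leeb, J.~M. Pereira, N.~Sharon, and A.~Singer, ``Multireference alignment is easier with an aperiodic translation distribution,'' arXiv:1710.02793, 2017.

\bibitem{GroupChannel}
E.~Abbe, J.~M. Pereira, and A.~Singer, ``Estimation in the group action channel,'' arXiv:1801.04366, 2018.

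\bibitem{ODonnell}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{DST}
A.~De, M.~Saks, and S.~Tang, ``Noisy population recovery in polynomial time,'' arXiv:1602.07616, 2016.

\bibitem{SVf}
I.~Sason and S.~Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, pp. 5973--6006, 2016.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp. 493--507, 1952.

\bibitem{LJ}
C.~C. Leang and D.~H. Johnson, ``On the asymptotics of $M$-hypothesis Bayesian detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp. 280--282, 1997.

\bibitem{SGB}
C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Information and Control}, vol.~10, no.~1, pp. 65--103, 1967.

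\bibitem{SV}
I.~Sason and S.~Verd\'u, ``Arimoto--R\'enyi conditional entropy and Bayesian $M$-ary hypothesis testing,'' arXiv:1701.01974, 2017.

\bibitem{KK}
T.~Keleti and M.~N. Kolountzakis, ``On the determination of sets by their triple correlation in finite cyclic groups,'' arXiv:math/0603415, 2006.

\bibitem{Pebody}
L.~Pebody, ``Reconstructing odd necklaces,'' \emph{Combin. Probab. Comput.}, vol.~16, 2007.

\end{thebibliography}

\end{document}
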